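# Exactly Normal Online Updating Huber Regression for Big Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online updating often treats the estimator from each data batch as a normal observation of the parameter. For robust estimators this is only an approximation. We show that it can be made exact by letting a randomized stopping rule close the batch.

The dimension is fixed, and the observations are independent draws from an unknown law in a class with known regularity bounds. This covers Huber regression with bounded covariates and coefficients, curvature bounded below, and a Hölder conditional density. Symmetry, moments and correct specification are not required.

For a prescribed matrix $V$ and every large $n$, our estimation error is exactly $N(0,V/n)$. At every interior law $P$ of the class, the expected batch size is $(1+o(1))n\Gamma(P)$, where $\Gamma(P)$ is an explicit supremum of Kullback–Leibler ratios. No exact procedure has a smaller constant. If the error law is given exponential far tails, it remains exactly known, and the cost falls to the sample size at which the Oracle estimator has asymptotic covariance at most $V/n$. For the median in a nonparametric model, such exactness forces an infinite expected sample size.

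**Keywords:** online updating; Huber regression; exact normality; Bernoulli factory; sequential estimation

## 1 Introduction

### 1.1 Background

A data stream is usually analysed one batch at a time. Each batch is reduced to a local estimator and then discarded, so all later inference rests on the distribution of these estimators. For least squares with normal errors, that distribution is known. For robust regression it is known only in the limit, because the bias and shape at a finite batch size depend on the unknown error law. A discrepancy that is negligible in one batch can dominate after many batches.

### 1.2 Related Works

Online updating and renewable estimation were developed by Schifano et al. (2016) and Luo and Song (2020). Robust versions include the quantile methods of Chen et al. (2019) and Wang et al. (2022), and the expectile method of Cao and Wang (2026). Tao and Wang (2022) combine local Huber estimators. Their estimator is asymptotically equivalent to the full-data Oracle estimator when the number of batches is $o(\sqrt N)$, where $N$ is the total sample size. Volgushev et al. (2019) show that a restriction of this kind is necessary for averaged quantile regression.

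A second line of work converts one statistical model into another. Cai and Zhou (2009) show that local medians approximately form a Gaussian experiment. Lou et al. (2024, 2025) construct reductions, mostly approximate, between specified families. Exact conversion is well understood for two parameter values. With fixed sample sizes it is governed by Rényi divergences (Mu et al., 2021). With a sequentially observed Brownian signal, its cost is an expected log-likelihood ratio (Morris and Strack, 2019).

A third line obtains exactness from random sample sizes. Stein (1945) gives an exact pivot for normal data, whereas the nonparametric intervals of Chow and Robbins (1965) have asymptotic coverage. Blanchet and Glynn (2015) remove the bias of nonlinear estimators but leave their error law unknown. The closest result known to us is that of M. Huber (2017), who estimates a Bernoulli mean with an exactly known relative error distribution.

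Our tools come from Bernoulli factories, which turn coins of unknown bias into coins whose bias is a given function of it (Keane and O'Brien, 1994; Nacu and Peres, 2005; Holtz et al., 2011; M. Huber, 2016; Dughmi et al., 2017).

### 1.3 Motivations

Following Wang et al. (2022), Tao and Wang derive their updating formula by regarding the local estimators as independent normal vectors centred at the parameter (their Eq. (5)). We ask whether this working model can be made true, and how much data that takes. Under the conditions of Section 2.1, we make three contributions.

Firstly, we construct local estimators with error exactly $N(0,V/n)$ under every law in a class $\mathcal P$. At each interior law $P$, the least possible expected batch size is asymptotic to

$$n\,\sup_{Q\in\mathcal P,\ Q\ne P}\frac{(\theta(P)-\theta(Q))^TV^{-1}(\theta(P)-\theta(Q))}{2\,\mathrm{KL}(P\|Q)}.$$

A single procedure attains this at all interior laws. The constant depends on distant alternatives, so asymptotic variance does not determine it.

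Secondly, we obtain an exactly known, asymptotically normal error law at the Oracle cost. Both constructions allow any number of batches of bounded expected size.

Thirdly, we show that neither result is possible for the median in a nonparametric model. This gives a new reason to prefer Huber regression to quantile regression.

Section 2 constructs the estimator and Section 3 proves its properties. Section 4 treats examples and impossibility results, and Section 5 concludes.

## 2 Methodology

### 2.1 Notation and Oracle Estimator

Let $Z_1,Z_2,\dots$ be independent with law $P$ on a compact metric space $\mathcal Z$. Let $g:\mathcal Z\times\mathbb R^p\to\mathbb R^p$ be continuous, and put $\lambda_P(\theta)=E_Pg(Z,\theta)$. In Huber regression (Huber, 1964),

$$Z=(x,y),\qquad g(Z,\theta)=x\,\psi(y-x^T\theta),\qquad \psi(e)=\max\{-k,\min(e,k)\},$$

with $|x|\le1$ and $y\in[-\infty,\infty]$. The infinite endpoints serve only to make $\mathcal Z$ compact.

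The law $P$ belongs to a known weakly closed class $\mathcal P$. We assume that there are $L,R,\kappa>0$ and $\alpha\in(0,1/2]$ such that every $P\in\mathcal P$ satisfies the following conditions.

**(N1)** $|g|\le L$, and $g(z,\cdot)$ is $L$-Lipschitz for every $z$.

**(N2)** $E_P|g(Z,\theta+h)+g(Z,\theta-h)-2g(Z,\theta)|\le L|h|^2$ for all $\theta,h$.

**(N3)** $\lambda_P$ is twice differentiable, and $\nabla^2\lambda_P$ is $\alpha$-Hölder with constant $L$.

**(N4)** $\lambda_P$ has a root $\theta(P)$ with $|\theta(P)|\le R$, and $-v^T\nabla\lambda_P(\theta)v\ge\kappa|v|^2$ for all $v$ and all $|\theta|\le R+2$.

By (N2), $\nabla^2\lambda_P$ is uniformly bounded. Section 4.1 verifies the conditions for Huber regression.

We call $P$ *interior* if there is a set of bounded functions $h$, dense among the mean-zero functions in $L^2(P)$, such that $(1+\epsilon h)P\in\mathcal P$ whenever $|\epsilon|$ is small enough, depending on $h$. This says that the model is locally nonparametric at $P$.

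The Oracle estimator solves $\sum_{i\le N}g(Z_i,\theta)=0$. Its asymptotic covariance is $\Sigma_P/N$, where

$$\Sigma_P=H_P^{-1}E_P[g(Z,\theta(P))g(Z,\theta(P))^T]H_P^{-T},\qquad H_P=-\nabla\lambda_P(\theta(P)).$$

Fix a positive definite matrix $V$. An even $C^3$ function $\ell$ with bounded second and third derivatives is *admissible* if it equals $v^TV^{-1}v/2$ near zero and, for some $c>0$,

$$c\min(|v|^2,|v|)\le\ell(v)\le v^TV^{-1}v/2\quad\text{for all }v.$$

The target error density is $f_n\propto e^{-n\ell}$. The choice $\ell(v)=v^TV^{-1}v/2$ gives $N(0,V/n)$. Define

$$\Gamma(P)=\sup_{Q\in\mathcal P,\ Q\ne P}\frac{\ell(\theta(P)-\theta(Q))}{\mathrm{KL}(P\|Q)},\qquad \sigma^2(P)=\lambda_{\max}(V^{-1/2}\Sigma_PV^{-1/2}).\tag{1}$$

Thus $n\sigma^2(P)$ is the smallest $N$ for which $\Sigma_P/N\preceq V/n$.

A *procedure* reads observations one at a time, may use independent randomness, and stops almost surely. It may depend on $\mathcal P$ but not on $P$. Its *cost* is the expected number of inputs read; arithmetic and evaluation of known functions are not charged. Every subroutine call uses fresh inputs, so costs multiply by Wald's identity. The letters $c,C$ denote positive constants that may change between lines.

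### 2.2 Exact Simulation Tools

A *sign* is a random variable with values $\pm1$. Having *signs for* $u\in[-1,1]^d$ means being able to request independent signs with mean $u_j$, for any coordinate $j$.

The first lemma is a continuous form of the exponential Bernoulli race of Dughmi et al. (2017).

**Lemma 1.** Given signs for $u$ and $0<s\le1$, one can draw exactly from $N(u,s^2I)$ at cost at most $C_ds^{-2}$.

*Proof.* Consider one coordinate. Propose $t$ with density proportional to $e^{-t^2/2+|t|}$. Request a Poisson$(2|t|)$ number of signs, and accept if all equal $\operatorname{sgn}t$. The acceptance probability is $e^{-|t|+tu_j}$, so an accepted value is $N(u_j,1)$. The expected number of trials and the cost per trial are bounded. Average $\lceil s^{-2}\rceil$ accepted values and add independent normal noise to reach variance $s^2$. ∎

Let $S_s$ denote convolution with $N(0,s^2I)$, and put

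$$J_s=2S_s-S_s^2,\qquad D_s=2I-S_{s/2}-2S_{s/2}^3+S_{s/2}^7.$$

Since $S_s=S_{s/2}^4$, we have $J_{s/2}-J_s=S_{s/2}D_s$. Write $s_i=2^{-i}s$. For bounded continuous $F$, telescoping gives

$$F(u)=J_sF(u)+\sum_{i\ge0}E\,D_{s_i}F(W_i),\qquad W_i\sim N(u,s_{i+1}^2I).\tag{2}$$

The operator $D_s$ is convolution with a dilate of a fixed symmetric signed measure. It annihilates quadratic polynomials, because $2-h-2h^3+h^7$ has a double root at $h=1$. Hence, if $\nabla^2F$ is $\beta$-Hölder with constant $M$ and $0<\beta\le1$, Taylor's formula gives

$$|D_sF|\le C_dMs^{2+\beta}.\tag{3}$$

Part (a) of the next lemma is a multivariate analogue of the smooth factories of Holtz et al. (2011).

**Lemma 2.** Suppose that signs for $u\in[-1,1]^d$ are available, and let $M\ge1$.

(a) If $|F|\le1-\epsilon$ and $\|\nabla^3F\|\le M$ on $\mathbb R^d$, a sign with mean $F(u)$ costs at most $C_dM^{2/3}/\epsilon$.

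(b) If $1\le F\le M$ and $\|\nabla^3F\|\le M$, a coin with success probability $e^{-F(u)}$ costs at most $C_dM^2$.

(c) Suppose that signs for $\omega\in[-1,1]^p$ are also available. Let $F(u,\omega)$ be smooth and compactly supported, with $|F|\le1/2$ and $\|\nabla_\omega^3F\|\le M$. A sign with mean $F(u,\omega)$ can be generated using, on average, at most $C_pM^{2/3}$ signs for $\omega$ and $C_F$ signs for $u$.

*Proof.* (a) The Landau–Kolmogorov inequality gives $\|\nabla^2F\|\le C_dM^{2/3}$. Set $s^2=c_d\epsilon M^{-2/3}$ and $q_i=(7\epsilon/16)8^{-i}$, so that $\sum_i q_i=\epsilon/2$. For small $c_d$, Taylor's formula and (3) give

$$|2F-S_sF|\le1-3\epsilon/4,\qquad |D_{s_i}F|\le q_i/2.$$

With probability $1-\epsilon/2$, draw $W\sim N(u,s^2I)$ and return a sign with mean $(2F-S_sF)(W)/(1-\epsilon/2)$. With probability $q_i$, draw $W_i$ and return a sign with mean $D_{s_i}F(W_i)/q_i$. By (2), the overall mean is $F(u)$. The cost is at most $C_ds^{-2}(1+\sum_i q_i4^i)$.

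(b) Use (a) to toss a Poisson$(2M)$ number of coins with probability $F(u)/(2M)$. Each costs at most $C_dM$, and all fail with probability $e^{-F(u)}$.

(c) Run (a) in the variable $\omega$ with $\epsilon=1/2$. The mean required in the last step is now a function of $u$, bounded by $5/6$. Its third $u$-derivatives are bounded uniformly in the level $i$ and the normal draw, by (3) applied to $\nabla_u^3F$. A second use of (a) generates that sign from signs for $u$ alone. ∎

We also apply Lemma 2 to functions defined only near a compact set containing the unknown argument. Interpolating to a constant with a fixed smooth cutoff preserves the range and multiplies the $C^3$ bound by at most a constant.

### 2.3 Reduction to a Finite Alphabet

We next express $\theta(P)$, without approximation, as a smooth function of finitely many probabilities. In this subsection, constants do not depend on $P$ or on the small parameter $s$ unless stated otherwise.

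Partition $\mathcal Z$ into finitely many Borel cells $\mathcal Z_a$ of diameter at most $s$. Choose $z_a\in\mathcal Z_a$ and set $g_a=J_sg(z_a,\cdot)$. By uniform continuity, the cells can be taken so small that

$$\|J_sg(z,\cdot)-g_a\|_{C^3(\{|\theta|\le R+3\})}\le s^3\quad\text{for }z\in\mathcal Z_a.\tag{4}$$

Define

$$u_a=P(\mathcal Z_a),\qquad \lambda^u=\sum_au_ag_a,\qquad w=(\lambda_P-\lambda^u)(\theta(P)).$$

Then $\lambda^u(\theta(P))+w=0$, and $\lambda^u-\lambda_P=O(s)$ in $C^1$ on the ball in (4). One observation provides a sign for any coordinate of $u$. Put $R_1=4(R+2)$.

**Lemma 3.** There is $C_1$ such that, with $\delta=C_1s^{2+\alpha}$, the vector $\omega=w/\delta$ lies in $[-1/2,1/2]^p$. A sign for $\omega$ can be generated using, on average, $O(s^{-2})$ observations and $O(s^{-2})$ signs for $\theta(P)/R_1$.

*Proof.* We fix a coordinate of $g$ and suppress its index. By (2),

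$$w=E_P\big[(J_sg(Z,\cdot)-g_{a(Z)})(\theta(P))\big]+\sum_{i\ge0}E\,D_{s_i}\lambda_P(W_i),\tag{5}$$

where $a(Z)$ is the cell of $Z$ and $W_i\sim N(\theta(P),s_{i+1}^2I)$. After drawing $Z$, (4) and Lemma 2(a) give a sign whose mean is the first term divided by $2s^3$. This has bounded cost.

For term $i$, write $h=s_i$. Draw $W_i$ by Lemma 1, using $O(h^{-2})$ signs, and condition on it. Let $Y=D_hg(Z,\cdot)(W_i)$. Conditions (N1), (N2) and (N3) give, respectively,

$$|Y|\le C_2h,\qquad E|Y|\le C_2h^2,\qquad |EY|\le C_2h^{2+\alpha}.$$

The middle bound uses the symmetry of $D_h$. One observation therefore yields a coin with probability $EY_+/(C_2h)\le h$, and likewise for $Y_-$.

M. Huber (2016) proved that, for known $K>1$ and $\epsilon\in(0,1)$, a $q$-coin with $Kq\le1-\epsilon$ yields an exact $Kq$-coin in at most $9.5K/\epsilon$ tosses on average. We thus obtain coins with probabilities $EY_\pm/(2C_2h^2)$ from $O(h^{-1})$ observations. Randomly rounding their difference gives a sign with mean $EY/(2C_2h^2)$, which lies in $[-h^\alpha/2,h^\alpha/2]$.

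Apply Lemma 2(a) to $v\mapsto F_*(v/h^\alpha)$, where $F_*$ is a fixed smooth compactly supported function, bounded by $3/4$ and equal to the identity on $[-1/2,1/2]$. This gives a sign with mean $EY/(2C_2h^{2+\alpha})$. It uses $O(h^{-1-2\alpha})=O(h^{-2})$ observations.

Finally, select the first term of (5) with probability $2s^3/\delta$, and term $i$ with probability $2C_2s_i^{2+\alpha}/\delta$. For large $C_1$, these probabilities sum to at most $1/2$. Return a fair sign otherwise. The mean is $w/\delta$, and both costs are $O(s^{-2}\sum_i2^{-\alpha i})$. ∎

Lemma 3 requires signs for the parameter being estimated. We obtain them by recursion.

**Lemma 4.** Signs for $\theta(P)/R_1$ can be generated from observations at a cost bounded uniformly on $\mathcal P$.

*Proof.* For small $s$, consider $u$ in a thin neighbourhood of the closure of its possible values. Then $-\lambda^u$ is strongly monotone with constant $\kappa/2$ on $|\theta|\le R+2$.

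For $|w|\le\kappa/4$, the field $\lambda^u+w$ points inward on the unit sphere around $\theta(P)$, where $P$ is a law with cell probabilities close to $u$. It therefore has a root $\Psi(u,w)$, which is unique in $|\theta|\le R+2$ and smooth in $(u,w)$. By (N1), $\|\nabla^j\lambda^u\|\le Cs^{1-j}$ for $j=1,2,3$. Implicit differentiation then gives $\|\nabla_w^j\Psi\|\le Cs^{1-j}$.

Since $\theta(P)=\Psi(u,\delta\omega)$, we can write

$$\frac{\theta_j(P)}{R_1}=\frac12\cdot\frac{2\Psi_j(u,0)}{R_1}+C_3\delta\cdot\frac{\Psi_j(u,\delta\omega)-\Psi_j(u,0)}{C_3\delta R_1}.\tag{6}$$

For large $C_3$, the last fraction is bounded by $1/2$ when $\omega\in[-1,1]^p$. Its first three $\omega$-derivatives are bounded independently of $s$.

Treat (6) as a mixture with weights $1/2$ and $C_3\delta$, completed by a fair sign. Use Lemma 2(a) for the first component, and Lemmas 2(c) and 3 for the second. This routine generates a sign for $\theta(P)/R_1$ while requesting, on average, only $O(\delta s^{-2})=O(s^\alpha)$ such signs. Fix $s$ so that this number is at most $1/2$. The routine also uses at most some constant $C_4$ of observations on average.

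Answer its requests recursively. To justify this, first let an ideal source of correct signs answer all requests at depth $D$. By induction, every call in this truncated recursion is exact. The expected number of requests at depth $D$ is at most $2^{-D}$, and the total cost is at most $2C_4$.

With common randomness, the actual recursion agrees with the truncated one unless it reaches depth $D$. Letting $D\to\infty$ shows that it stops almost surely and is exact. Its cost is at most $2C_4$ by Fatou's lemma. ∎

With Lemma 4 available, let $s$ be arbitrarily small again. Signs for $\omega$ now cost $O(s^{-2})$ observations. Put $\gamma=s^{2+\alpha/2}$, and generate a *symbol* as follows.

- With probability $1-2\gamma$, report the cell of a new observation.
- With probability $\gamma$, report a uniformly chosen cell.
- With probability $\gamma$, report a uniform $j\in\{1,\dots,p\}$ together with a sign of mean $\omega_j$.

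A symbol costs at most $1+O(s^{\alpha/2})$ observations. Denote its law by $\mu(P)$. The closure $\Pi$ of $\{\mu(P):P\in\mathcal P\}$ is a compact subset of the open simplex. We identify that simplex with an open subset of $[0,1]^d$ by dropping one coordinate.

Let $\bar g$ be the unweighted average of the $g_a$, and let $e_j$ be the coordinate vectors. Attach to the symbols the functions

$$G_a=g_a-\gamma\bar g,\qquad G_{(j,\pm)}=\pm(1-2\gamma)\frac{p\delta}{\gamma}e_j-\gamma\bar g.$$

They are bounded uniformly in $s$. Writing $\mu G$ for their average under $\mu$, we have

$$\mu(P)G=(1-2\gamma)(\lambda^u+w).\tag{7}$$

Choose a thin compact neighbourhood $U$ of $\Pi$ in the open simplex, with every point within $\ell^1$-distance $s$ of some $\mu(Q)$. As in Lemma 4, for $\mu$ near $U$ the field $-\mu G$ is strongly monotone with constant $\kappa/4$ on $|\theta|\le R+2$. It has a unique root $\Phi(\mu)$ there, smooth in $\mu$. Equation (7), monotonicity and Pinsker's inequality give

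$$\Phi(\mu(P))=\theta(P),\qquad |\Phi(\mu)-\Phi(\mu')|\le C\|\mu-\mu'\|_1\le C\sqrt{\mathrm{KL}(\mu\|\mu')}.\tag{8}$$

### 2.4 Exact Online Updating Estimator

Fix $s$ and $\eta>0$. From here through (16), constants may depend on $s$, $\eta$ and $\ell$. Over the same range we take $V=I$, by replacing $\Phi$ with $V^{-1/2}\Phi$ and transforming the output back. Define

$$\Gamma_U(\mu)=\sup_{\mu'\in U,\ \mu'\ne\mu}\frac{\ell(\Phi(\mu)-\Phi(\mu'))}{\mathrm{KL}(\mu\|\mu')}.$$

Let $\Sigma(\mu)$ be the delta-method covariance of $\Phi$ under multinomial sampling. As $\mu'\to\mu$ along a direction, the ratio converges, locally uniformly, to a ratio of quadratic forms. The maximum of this limit over directions is $\lambda_{\max}\Sigma(\mu)$. By compactness, $\Gamma_U$ is therefore continuous on the interior of $U$, and $\Gamma_U\ge\lambda_{\max}\Sigma$ there.

Choose compact sets $\Pi\subset U_1\subset U_2\subset U$, each inside the interior of the next, and put $\varepsilon=n^{-1/4}$. Stage 1 below returns a sub-density that never exceeds the target. Stage 2 is rarely needed and supplies exactly the missing mass.

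**Algorithm 1: exact local estimator**

*Stage 1.*

1. Read $\lceil n^{3/4}\rceil$ symbols, with frequency vector $\bar\mu$. If $\bar\mu\notin U_2$, go to Stage 2.
2. Read $m=\lceil n(\Gamma_U(\bar\mu)+2\eta)\rceil$ new symbols, with frequency vector $\hat\mu$. If $\hat\mu\notin U_2$ or $m<n(\Gamma_U(\hat\mu)+\eta)$, go to Stage 2.
3. Draw $\xi\sim N(0,I-(n/m)\Sigma(\hat\mu))$. If $|\xi|\le2\log n$, return $\Phi(\hat\mu)+\xi/\sqrt n$ with probability $1-\varepsilon$. If nothing is returned, go to Stage 2.

*Stage 2.* Using fresh symbols, repeat the following trial until a proposal is accepted, and return that proposal.

4. With probability $1/(1+n^{-8})$, propose $t\sim N(\Phi(\mu),I/n)$ and accept with probability $F_1(\mu,t)$. Otherwise propose $t$ from the density $q(t)\propto e^{-|t|}$ and accept with probability $F_2(\mu,t)$.

Here $\mu$ is the unknown symbol law. To define the acceptance probabilities, write the sub-density returned by Stage 1 as $(1-\varepsilon)A_\mu(t)$. Suppressing $(\mu,t)$, set

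$$\zeta=\sqrt n(t-\Phi(\mu)),\qquad f=f_n(t-\Phi(\mu)),\qquad \varphi=(n/2\pi)^{p/2}e^{-|\zeta|^2/2},$$

$$r=f-(1-\varepsilon)A,\qquad r^*=r-\frac{\varepsilon\varphi}8,\qquad \chi=\frac{n^{p+9}e^{-|\zeta|^2/2}}{1+n^{p+9}e^{-|\zeta|^2/2}},$$

$$F_1=\frac1{64}+\frac{\chi r^*}{8\varepsilon\varphi},\qquad F_2=\frac{n^8(1-\chi)r^*}{8\varepsilon q}.\tag{9}$$

Section 3.1 shows that Step 4 can be carried out without knowing $\mu$.

On a stream, each run of Algorithm 1 determines one batch and one local estimator $\tilde\theta^{(i)}$. The online updating estimator is

$$\bar\theta_b=\bar\theta_{b-1}+\frac{\tilde\theta^{(b)}-\bar\theta_{b-1}}b.\tag{10}$$

Only $b$ and $\bar\theta_b$ are retained between batches.

## 3 Properties of the Online Updating Estimator

**Theorem 1.** Let $\mathcal P$ be weakly closed and satisfy (N1)–(N4), and let $\ell$ be admissible. For every sufficiently large $n$, there is a procedure with sample size $\tau_n$ and output $\tilde\theta_n$ that satisfies (a) and (b).

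(a) Under every $P\in\mathcal P$, the error $\tilde\theta_n-\theta(P)$ has density exactly $f_n$.

(b) We have $\sup_PE_P\tau_n=O(n)$, and for every $P\in\mathcal P$,

$$\limsup_{n\to\infty}E_P\tau_n/n\le\max\{\Gamma(P),\sigma^2(P)\}.$$

(c) Conversely, every sequence of procedures satisfying (a) has $\liminf_n E_P\tau_n/n\ge\Gamma(P)$ for all $P\in\mathcal P$. At interior laws, $\Gamma(P)\ge\sigma^2(P)$.

In particular, $E_P\tau_n/n\to\Gamma(P)$ at every interior law, and this constant is optimal.

### 3.1 Exact Normality

All bounds in this subsection are uniform in $\mu\in U_1$ and hold for large $n$. Call $\{|\zeta|\le\log n\}$ the *centre*. Admissibility implies that $\int e^{-n\ell}=(2\pi/n)^{p/2}(1+O(e^{-cn}))$, and hence

$$\begin{aligned}&f\ge\varphi/2&&\text{everywhere},\\&f=(1+O(e^{-cn}))\varphi&&\text{if }|\zeta|\le\log^2n,\\&f\le e^{-c\log^2n-|t|}&&\text{outside the centre}.\end{aligned}\tag{11}$$

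**Lemma 5.** We have $A\le(1+Cn^{-1/3})f$ everywhere, and $A\ge(1-Cn^{-1/3})f$ in the centre.

*Proof.* When Step 2 is passed, the covariance of $\xi$ lies between $cI$ and $I$. Thus the conditional output density is at most $Cn^{p/2}$. We condition on the pilot, so that $m\in[2\eta n,Cn]$ is fixed.

*Case $|\zeta|\le\log^2n$.* Here events of probability $O(e^{-c\log^6n})$ contribute $o(f/n)$. If $m<n(\Gamma_U(\mu)+\eta/2)$, uniform continuity of $\Gamma_U$ and Hoeffding's inequality show that Step 2 is passed with probability $O(e^{-cn})$.

Otherwise, $B=I-(n/m)\Sigma(\mu)\succeq cI$. Put $X=\sqrt n\,\nabla\Phi(\mu)(\hat\mu-\mu)$. Except with probability $O(e^{-c\log^6n})$, we have $|\hat\mu-\mu|\le n^{-1/2}\log^3n$. On that event, Taylor expansion shows that the conditional density of $\Phi(\hat\mu)+\xi/\sqrt n$, before truncation, is

$$n^{p/2}\phi_B(\zeta-X)(1+O(n^{-1/3})),$$

where $\phi_B$ is the $N(0,B)$ density.

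With $v=\zeta+\mathrm iy$, Fourier inversion gives

$$E\phi_B(\zeta-X)=(2\pi)^{-p}\int e^{-v^T\zeta+v^TBv/2}\,Ee^{v^TX}\,dy.$$

The vector $X$ is a sum of $m$ independent centred terms of size $O(n^{-1/2})$, and it has covariance $I-B$. For $|y|\le\log^3n$, therefore,

$$Ee^{v^TX}=\exp\{v^T(I-B)v/2+O(|v|^3/\sqrt n)\},$$

and the integrand equals $e^{-|\zeta|^2/2-|y|^2/2}(1+O(n^{-1/3}))$. For larger $|y|$, its modulus is at most $Ce^{-|\zeta|^2/2-c|y|^2}$. Hence $E\phi_B(\zeta-X)=\phi_I(\zeta)(1+O(n^{-1/3}))$. The checks and the truncation only remove mass, so the upper bound follows.

For the lower bound, the pilot is passed and gives $m\ge n(\Gamma_U(\mu)+3\eta/2)$, except with probability $O(e^{-cn^{3/4}})$. Step 2 is then passed on the event above. Truncating $\xi$ removes density at most $Cn^{p/2}e^{-2\log^2n}$, which is $o(f/n)$ in the centre.

*Case $|\zeta|>\log^2n$.* A frequency vector $\nu$ has probability at most $e^{-m\mathrm{KL}(\nu\|\mu)}$. If it passes Step 2, the definition and boundedness of $\Gamma_U$ give

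$$m\,\mathrm{KL}(\nu\|\mu)\ge(1+c)\,n\,\ell(\Phi(\nu)-\Phi(\mu)).$$

Such a vector contributes at $t$ only if $|t-\Phi(\nu)|\le2\log n/\sqrt n$. In that case $t$ is bounded, and this distance is at most $2|t-\Phi(\mu)|/\log n$. On bounded sets, $\ell(v)\ge c|v|^2$ and $|\nabla\ell(v)|\le C|v|$. Therefore

$$\ell(\Phi(\nu)-\Phi(\mu))\ge(1-o(1))\,\ell(t-\Phi(\mu)).$$

There are only polynomially many frequency vectors, and $n\ell(t-\Phi(\mu))\ge c\log^4n$. Thus $A\le n^Ce^{-c\log^4n}f\le f$. ∎

**Proof of Theorem 1(a).** Since $n^{-1/3}=o(\varepsilon)$, Lemma 5 and (11) give

$$\frac{\varepsilon f}2\le r\le f,\qquad \frac{\varepsilon f}4\le r^*\le f,\qquad r\le2\varepsilon f\ \text{ in the centre}.\tag{12}$$

The probability of reaching Stage 2 is $\int r$, which lies in $[\varepsilon/2,3\varepsilon]$. We also have the identity

$$\chi/\varphi=n^{p+9}(2\pi/n)^{p/2}(1-\chi).\tag{13}$$

In the centre, (12) gives $F_1\le1/3$. There $q\ge c$, and (13) gives $(1-\chi)f\le Cn^{-p/2-9}$, so $F_2=o(1)$. Outside the centre, (11) and (13) give $F_1=1/64+o(1)$ and $F_2=o(1)$. Consequently,

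$$1/64\le F_1\le1/3,\qquad 0<F_2\le e^{-1}\quad\text{everywhere}.$$

For fixed $t$, $A$ is a polynomial in $\mu$, so $F_1$ and $-\log F_2$ are $C^3$ in $\mu$. Symbols provide signs for $\mu$. Lemma 2(a) and (b) therefore supply both acceptance coins. Lemma 2(a), applied to a multiple of $\Phi$, and Lemma 1 supply the normal proposal at a cost of $O(n)$ symbols.

By (9),

$$\varphi F_1+n^{-8}qF_2=\frac r{8\varepsilon}.$$

Each trial thus succeeds with probability at least $1/32$, and Stage 2 returns the density $r/\int r$. The output of Algorithm 1 has density $(1-\varepsilon)A+r=f$. Together with (8), this proves (a). ∎

### 3.2 Sampling Complexity

**Proof of Theorem 1(b).** We first show that Stage 2 has negligible expected cost. All derivatives below are in $\mu$, with $t$ fixed, and have order $j\le3$.

The density $A$ is a nonnegative combination of likelihoods of symbol strings of length at most $Cn$. Each log-likelihood has derivatives of size $O(n)$. If $T$ is its gradient, the $j$th derivative of the likelihood is at most $C(|T|+\sqrt n)^j$ times the likelihood. Hoeffding's inequality, applied to the two samples in turn, gives $|T|\le\sqrt n\log^2n$ except with probability $O(e^{-c\log^4n})$.

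Using Lemma 5, and differentiating $f$ and $\varphi$ directly, we obtain

$$\|\nabla^jr^*\|\le C\{n(1+|t|)\}^jf\quad\text{everywhere},\tag{14}$$

$$\|\nabla^jr^*\|\le C(\sqrt n\log^2n)^jf\quad\text{in the centre}.\tag{15}$$

In the centre, the $j$th derivatives of $\chi$ and $\log\varphi$ are $O((\sqrt n\log n)^j)$. Outside it, (11), (13) and (14) show that the derivatives of $F_1$ are bounded. Hence

$$\|F_1(\cdot,t)\|_{C^3(U_1)}\le C\varepsilon^{-1}n^{3/2}\log^6n.$$

By Lemma 2(a), the first coin costs $O(\varepsilon^{-2/3}n\log^4n)$ symbols.

For the second coin, (12) and (14) bound $\nabla^j\log r^*$ by $C\{n(1+|t|)/\varepsilon\}^j$. The derivatives of $\log(1-\chi)$ obey the same bound, and $-\log F_2\le Cn(1+|t|)^2$. Lemma 2(b) applies with $M=Cn^4(1+|t|)^3$. Averaged over $t\sim q$, the cost is $O(n^8)$. This branch is chosen with probability below $n^{-8}$, so it adds $O(1)$ per trial.

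Stage 2 is reached with probability at most $3\varepsilon$ and needs at most 32 trials on average. Its contribution is therefore $O(\varepsilon^{1/3}n\log^4n)=o(n)$. By continuity of $\Gamma_U$, Stage 1 uses $n(\Gamma_U(\mu)+2\eta+o(1))$ symbols, uniformly in $\mu$. For $n\ge n_0(s,\eta,\ell)$ and all $P\in\mathcal P$, we conclude that

$$E_P\tau_n\le(1+Cs^{\alpha/2})\,n\,\{\Gamma_U(\mu(P))+3\eta\},\tag{16}$$

where this $C$ comes from Section 2.3 and does not depend on $s$, $\eta$ or $\ell$.

Return now to the original coordinates. By (8), $\Gamma_U$ is bounded uniformly in $s$. We claim that

$$\limsup_{s\to0}\Gamma_U(\mu(P))\le\max\{\Gamma(P),\sigma^2(P)\}.\tag{17}$$

Take any sequence $s\to0$. Write $\mu_s=\mu(P)$, and take any $\mu_s'\in U$ different from $\mu_s$. Choose $Q_s\in\mathcal P$ with $\|\mu_s'-\mu(Q_s)\|_1\le s$. Along a subsequence, $Q_s\to Q\in\mathcal P$ weakly and $K_s:=\mathrm{KL}(\mu_s\|\mu_s')\to K\in[0,\infty]$.

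Map each cell symbol to $z_a$, and all other symbols to a fixed point of $\mathcal Z$. The images of $\mu_s$ and $\mu_s'$ converge weakly to $P$ and $Q$. Data processing and lower semicontinuity give $K\ge\mathrm{KL}(P\|Q)$. Moreover,

$$\kappa|\theta(Q_s)-\theta(Q)|\le|\lambda_{Q_s}(\theta(Q))|\to0,$$

so $\Phi(\mu_s')\to\theta(Q)$ by (8). If $K>0$, the limit of the ratio defining $\Gamma_U$ is thus at most $\Gamma(P)$.

If $K=0$, then $Q=P$ and $\Delta_s=\Phi(\mu_s')-\theta(P)\to0$. The mean value formula and (7) give matrices $H_s\to H_P$ such that

$$H_s\Delta_s=(\mu_s'-\mu_s)G(\Phi(\mu_s')).$$

Choose a unit vector $v_s$ in the direction of $V^{-1/2}\Delta_s$, and let $h_s=v_s^TV^{-1/2}H_s^{-1}G(\Phi(\mu_s'))$, regarded as a function of the symbol. Then

$$|V^{-1/2}\Delta_s|=(\mu_s'-\mu_s)h_s.$$

The functions $h_s$ are uniformly bounded. Since $G_a=g(z_a,\cdot)+O(s)$ on cell symbols, their variance under $\mu_s'$ is at most $\sigma^2(P)+o(1)$.

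For fixed $\beta>0$, apply the entropy inequality $\mu_sF\le K_s+\log\mu_s'e^F$ to $F=-\beta\sqrt{K_s}(h_s-\mu_s'h_s)$. It yields

$$|V^{-1/2}\Delta_s|\le\sqrt{K_s}\,\{1/\beta+\beta\sigma^2(P)/2+o(1)\}.$$

Optimizing over $\beta$ and using $\ell(\Delta_s)\le|V^{-1/2}\Delta_s|^2/2$ gives $\limsup\ell(\Delta_s)/K_s\le\sigma^2(P)$. This proves (17).

Finally, let $s=\eta$ decrease to zero with $n$, slowly enough that $n\ge n_0(s,\eta,\ell)$. This choice does not depend on $P$ and preserves exactness. Equations (16) and (17) prove (b). ∎

**Proof of Theorem 1(c).** We use the classical change-of-measure argument of sequential analysis (Chernoff, 1959; Kaufmann et al., 2016). For a procedure that stops almost surely under $P$ and $Q$, Wald's identity and data processing give

$$\mathrm{KL}\big(\mathcal L_P(\tilde\theta_n)\,\|\,\mathcal L_Q(\tilde\theta_n)\big)\le E_P\tau_n\cdot\mathrm{KL}(P\|Q).\tag{18}$$

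Let $\Delta=\theta(P)-\theta(Q)$ and $X_n\sim f_n$. By (a), the left side is

$$nE[\ell(X_n+\Delta)-\ell(X_n)]=n\ell(\Delta)+O(1).$$

Here we used the symmetry of $X_n$, the bound $E|X_n|^2=O(1/n)$ and the bounded Hessian of $\ell$. For the normal target, the remainder is zero. Dividing by $n$ and taking the supremum over $Q$ proves the lower bound.

At an interior law, take $Q=(1+\epsilon h)P$. Then

$$\mathrm{KL}(P\|Q)=\tfrac12\epsilon^2E_Ph^2+o(\epsilon^2),\qquad \theta(Q)-\theta(P)=\epsilon H_P^{-1}E_P[g(Z,\theta(P))h]+o(\epsilon).\tag{19}$$

Letting $\epsilon\to0$ and taking the supremum over the dense set of $h$ gives $\Gamma(P)\ge\sigma^2(P)$. ∎

### 3.3 Exact Inference at the Oracle Cost

Any excess of $\Gamma(P)$ over $\sigma^2(P)$ is the price of the far tails of the target. It can be removed by giving the target a Huber-type shape.

Fix an admissible $\ell_1$ with at most linear growth, and put $\ell_\rho(v)=\rho^2\ell_1(v/\rho)$. Each $\ell_\rho$ is admissible, and $\ell_\rho(v)\le C\rho|v|$.

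**Theorem 2.** Let $\mathcal P$ be as in Theorem 1. There are numbers $\rho_n\to0$ and, for large $n$, procedures whose error has the known symmetric density $f_n^*\propto e^{-n\ell_{\rho_n}}$ under every $P\in\mathcal P$. The law of $\sqrt n(\tilde\theta_n-\theta(P))$ converges to $N(0,V)$ in total variation and in all moments. Moreover,

$$\limsup_{n\to\infty}E_P\tau_n/n\le\sigma^2(P)\quad\text{for every }P\in\mathcal P,$$

and $E_P\tau_n/n\to\sigma^2(P)$ at interior laws.

*Proof.* Use Algorithm 1 with $\ell=\ell_s$ and $\eta=s$, and repeat the proof of (17). When $K>0$, the ratio now tends to zero, because $\ell_s\to0$ uniformly on bounded sets. The case $K=0$ is unchanged.

Let $\rho_n=s$ tend to zero slowly enough for (16) to apply and for $\rho_n\sqrt n\to\infty$. The rescaled error has density proportional to $e^{-\ell_{\rho_n\sqrt n}}$. Dominated convergence gives the normal limit and the convergence of moments.

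For the lower bound, combine (18) and (19), letting $\epsilon\to0$ with $n$ fixed. The left side of (18) is

$$\tfrac n2\,\Delta^TE[\nabla^2\ell_{\rho_n}(X_n)]\Delta+o(\epsilon^2),\qquad X_n\sim f_n^*.$$

These Hessians are uniformly bounded and equal $V^{-1}$ with probability tending to one. Letting $n\to\infty$ and taking the supremum over $h$ finishes the proof. ∎

**Corollary.** Fix a large $n$ and run either procedure on successive batches. The local errors are independent with exactly the prescribed law.

For the normal version of Theorem 1, the estimator (10) satisfies, for every $b\ge1$,

$$\bar\theta_b\sim N\Big(\theta(P),\frac V{nb}\Big),\qquad nb\,(\bar\theta_b-\theta(P))^TV^{-1}(\bar\theta_b-\theta(P))\sim\chi_p^2.$$

For Theorem 2, $\bar\theta_b$ is unbiased and has a known error law for every $b$. If $N_b$ observations have been read, then as $b\to\infty$,

$$\sqrt{N_b}\,(\bar\theta_b-\theta(P))\xrightarrow{d}N\big(0,\;E_P\tau_n\operatorname{Cov}(f_n^*)\big).$$

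At interior laws this covariance tends to $\sigma^2(P)V$ as $n\to\infty$. That limit is the Oracle covariance $\Sigma_P$ whenever $V$ is proportional to $\Sigma_P$.

*Proof.* Each batch begins at a stopping time of an independent, identically distributed stream. The pairs of local estimator and batch size are therefore independent and identically distributed. The claims follow from the theorems, the law of large numbers for $N_b$ and the central limit theorem. ∎

No relation between $b$ and $n$ is needed. The local errors also remain independent and exact if the law in $\mathcal P$ changes between batches, even in response to earlier data. Choosing $V$ from an independent preliminary sample leaves the errors exact conditionally on that sample, provided $n$ is large enough for the chosen $V$.

## 4 Case Studies

### 4.1 Huber Regression

Suppose that $|x|\le1$ and that $y$ has a conditional density $p(\cdot\mid x)$ which is bounded and $\alpha$-Hölder, uniformly in $x$. Condition (N1) is immediate.

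The second difference in (N2) is at most $2|h|$. It vanishes unless the residual is within $|h|$ of $\pm k$, an event of probability $O(|h|)$. This gives (N2). Condition (N3) follows from

$$\frac{d^2}{dm^2}E[\psi(y-m)\mid x]=p(m-k\mid x)-p(m+k\mid x).$$

If $Exx^T$ is positive definite and the conditional density is positive, the Huber risk is coercive and

$$-\nabla\lambda_P(\theta)=E[xx^T1\{|y-x^T\theta|<k\}]$$

is continuous and positive definite. Thus (N4) holds for suitable $R$ and $\kappa$.

With bounded covariates and errors independent of them, this includes all five error laws studied by Tao and Wang: normal, $t(3)$, $t(3)$ with shifted outliers, a normal mixture, and Cauchy. The target $\theta(P)$ is the limit of the Oracle estimator. It equals the regression coefficient when the errors are conditionally symmetric.

Now take $\mathcal P$ to be all laws satisfying the conditions with given constants. This class is weakly closed, by continuity of $g$ and the Arzelà–Ascoli theorem. A law as above is interior if it satisfies the conditions with strictly better constants. Indeed, multiplying its density by $1+\epsilon h$, with $h$ bounded, Lipschitz and of mean zero, changes all the relevant bounds by $O(\epsilon)$.

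### 4.2 Why the Restrictions Are Needed

**Exact normality requires an unbounded batch size.** Let $P$ be interior with $\Sigma_P\ne0$, and choose $Q=(1+\epsilon h)P$ with $\theta(Q)\ne\theta(P)$. If the sample size were bounded, the likelihood ratio of the outputs under $Q$ and $P$ would be bounded. Two distinct normal shifts have an unbounded likelihood ratio.

**The constant $\Gamma$ can greatly exceed the Oracle constant.** Consider location estimation with $V=1$. Suppose that $\mathcal P$ contains the standard Cauchy law $P$ and its shift by $D$. Their density ratio is at most $2+2D^2$, so (18) shows that exact normality requires

$$E_P\tau_n\ge\frac{nD^2}{2\log(2+2D^2)}.$$

This grows without bound in $D$, whereas $\sigma^2(P)$ does not depend on $D$. In particular, the bound on the parameter cannot be dropped from Theorem 1.

### 4.3 Quantile Regression

The median is the simplest case of quantile regression. For it, the conclusions of Theorems 1 and 2 fail even with infinitely smooth densities.

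**Theorem 3.** Let $P$ have a smooth positive density $p_0$ on $\mathbb R$. Suppose that a procedure estimates the median with one fixed smooth positive error density under all laws $P_\epsilon=(1+\epsilon h)P$. Here $h$ ranges over smooth compactly supported mean-zero functions, and $|\epsilon|\le\epsilon_0(h)$ for some $\epsilon_0(h)>0$. Then $E_P\tau=\infty$.

*Proof.* Suppose that $E_P\tau<\infty$. Let $\theta_\epsilon$ be the median of $P_\epsilon$, and let $F$ be the error distribution function. Put $\mathcal E=\{\tilde\theta\le\theta_0\}$ and

$$\beta(\epsilon)=P_\epsilon(\mathcal E)=F(\theta_0-\theta_\epsilon).$$

Change of measure, the arithmetic–geometric mean inequality and Wald's identity give, for small $\epsilon$,

$$\beta(\epsilon)+\beta(-\epsilon)\ge2E_P\Big[1_{\mathcal E}\prod_{i\le\tau}(1-\epsilon^2h(Z_i)^2)^{1/2}\Big]\ge2\beta(0)-2\epsilon^2E_P\tau\,E_Ph^2.$$

The same argument applies to the complement of $\mathcal E$. Hence

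$$|\beta''(0)|\le2E_P\tau\,E_Ph^2.\tag{20}$$

Differentiating the equation that defines the median gives, at $\epsilon=0$,

$$\theta'=-\frac{\int_{-\infty}^{\theta_0}hp_0}{p_0(\theta_0)},\qquad \theta''=-2h(\theta_0)\theta'-\frac{p_0'(\theta_0)}{p_0(\theta_0)}(\theta')^2.$$

Start from an $h$ with $\theta'\ne0$. Add a smooth spike of height $M$ and width $M^{-3}$ at $\theta_0$, and restore mean zero using a fixed bump. As $M\to\infty$, both $E_Ph^2$ and $\theta'$ converge to their original values, while $|\theta''|\to\infty$. Since $\beta''(0)=F''(0)(\theta')^2-F'(0)\theta''$ and $F'(0)>0$, this contradicts (20). ∎

## 5 Conclusions and Discussions

Under (N1)–(N4), the normal working model behind online updating Huber regression can hold exactly, for any number of batches of bounded expected size. At interior laws its optimal sampling cost is the Kullback–Leibler constant (1). An exactly known error law with heavier far tails is available at the Oracle cost. For the median in a nonparametric model, neither is possible with finite expected sample size.

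Several limitations remain. The estimators are randomized, need the class $\mathcal P$ to be specified, and must be allowed to choose where each batch ends. We have optimized the number of observations, and we make no claim about running time or about how large $n$ must be in practice. The dimension is fixed, and observations within a batch are independent and identically distributed. Practical implementations, growing dimension and dependence within batches are open.

## References

Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proceedings of the Winter Simulation Conference*, 3656–3667.

Cai, T. T. and Zhou, H. H. (2009). Asymptotic equivalence and adaptive estimation for robust nonparametric regression. *Annals of Statistics*, 37, 3204–3235.

Cao, W. and Wang, S. (2026). Renewable online expectile regression for heterogeneous streaming data with abnormal batches. arXiv:2609.33349.

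Chen, X., Liu, W. and Zhang, Y. (2019). Quantile regression under memory constraint. *Annals of Statistics*, 47, 3244–3273.

Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 755–770.

Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Annals of Mathematical Statistics*, 36, 457–462.

Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143.

Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constructive Approximation*, 33, 331–363.

Huber, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, 25, 577–591.

Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 50, 173–182.

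Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 73–101.

Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 1–42.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 213–219.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Lou, M., Bresler, G. and Pananjady, A. (2025). Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. *Journal of the Royal Statistical Society, Series B*, 82, 69–97.

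Morris, S. and Strack, P. (2019). The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89, 475–506.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 93–115.

Schifano, E. D., Wu, J., Wang, C., Yan, J. and Chen, M.-H. (2016). Online updating of statistical inference in the big data setting. *Technometrics*, 58, 393–403.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16, 243–258.

Tao, C. and Wang, S. (2022). Online updating Huber robust regression for big data streams. arXiv:2209.01718.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. *Annals of Statistics*, 47, 1634–1662.

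Wang, K., Wang, H. and Li, S. (2022). Renewable quantile regression for streaming datasets. *Knowledge-Based Systems*, 235, 107675.
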